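# Interleaving Automata with Shared Actions: PSPACE-Complete Bisimilarity, and Polynomial Learning of Strongly Connected Components with Comparison Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional learning of interleaving automata assumes that the components have disjoint alphabets. We study components that share actions without synchronising, up to strong bisimilarity. We first show that the equivalence query itself becomes PSPACE-complete, although the components never communicate. This holds for deterministic components with at most four states, and also for nondeterministic components over four actions. We then show that the difficulty comes from irreversible steps: if all components are strongly connected, bisimilarity is decidable in polynomial time. Finally, we learn interleavings of strongly connected components in time polynomial in the sum of their sizes and in the size of the teacher's answers. The components may be nondeterministic or replicated, and their alphabets are unknown. The teacher is stronger than Angluin's: it lists the successors of a state, and it compares two pairs of running copies of the system.

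## 1 Introduction

A system built from k small components can have exponentially many states in k. Compositional learning aims to pay only for the components. Labbaf, Groote, Hojjat and Mousavi [10] pursue this aim for interleaving finite state machines (FSMs) with an unknown architecture. Their algorithm CL\* finds a partition of the inputs and learns one machine for each block. They suggest nondeterministic machines, equivalence queries that exploit structure, and prime decomposition as directions for further work.

CL\* needs each action to belong to one component. This excludes a pool of workers, several sessions of a protocol, or different servers behind one interface. In such systems an action is taken by any one of the components that offer it, and the observer is not told which.

**Example.** Take k copies of a cycle with c ≥ 2 states and actions a₁, …, a_c. Their interleaving has $\binom{c+k-1}{k}$ inequivalent states. Each action can enable the next one, so no partition of the alphabet decomposes it.

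Shared actions can also erase structure. Let P toggle between two states on a, with a b-loop in one of them. Let Q toggle between two states on b, with an a-loop in one of them. Both machines are minimal. Yet P ∥ Q always offers both actions, so it is equivalent to a machine with one state.

We ask two questions about such systems, with strong bisimilarity as the equivalence.

**RQ1** How hard is an equivalence query, when the components on both sides are known?

**RQ2** Can unknown components be learned at a cost polynomial in the sum of their sizes?

For RQ1, we prove that the problem is PSPACE-complete (Theorem 1). Hardness holds for deterministic components with at most four states, each of which takes at most one irreversible step. It also holds for nondeterministic components over four actions. Thus the absence of communication does not make equivalence checking compositional, unless P = PSPACE.

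We also give an algorithm that is polynomial in the input size and in the product, over the components, of their numbers of strongly connected parts (Theorem 2). In particular, it is polynomial for any number of strongly connected components.

For RQ2, the answer is yes for strongly connected components and a teacher that answers successor, comparison and equivalence queries (Theorem 4). The learner finds the finest decomposition into strongly connected components, up to self-loops that are present everywhere. A teacher who knows the components can answer every query in polynomial time.

The idea behind the learner is to identify a transition by its effect, since its action no longer identifies its owner. Two steps s → s′ and t → t′ have the same effect when s′ ∥ t is bisimilar to s ∥ t′. We show that there are few effects and that they determine the components, apart from self-loops. Counter-examples supply the self-loops.

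Section 2 discusses earlier work and Section 3 fixes the definitions. Sections 4 and 5 answer RQ1 and RQ2. Section 6 states what remains open.

## 2 Related Work

**Learning.** Angluin's algorithm [1] learns a monolithic automaton, and CL\* [10] runs it on disjoint sub-alphabets. Al Duhaiby and Groote [3], Neele and Sammartino [15], and Henry et al. [6] learn synchronising components; the last of these also discovers the alphabets. Muscholl and Walukiewicz [14] learn sound deterministic negotiations over a given distributed alphabet. Under synchronisation a shared action moves all its participants, whereas here it moves one unidentified participant.

Barlocco, Kupke and Rot [2] learn transition systems up to bisimilarity from successor queries and modal formulas. We borrow their successor queries. Their final hypothesis is the whole minimal system, which can be exponentially large in our setting.

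**Equivalence.** The closest work is by Groote and Moller [5], who compare compositions without communication in polynomial time by decomposing each component. Their method builds on the theorem of Milner and Moller [12] that finite, acyclic behaviours have unique prime decompositions. Decomposition and polynomial algorithms extend to normed processes, which can always terminate [7, 11]. A complete FSM never terminates, so these results do not apply to it.

Interleavings are a special case of Basic Parallel Processes (BPP), where a transition may replace one process by several. Jančar [9] proved that bisimilarity of BPP is in PSPACE, and Srba [17] proved it PSPACE-hard. Srba's reduction creates processes dynamically, so it does not give a fixed interleaving of small automata. For synchronised products, bisimilarity is EXPTIME-hard [16]. For pure interleavings, simulation is EXPTIME-hard [13]. We know of no earlier result that settles bisimilarity for pure interleavings of cyclic automata.

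**Borrowed ideas.** Recording a truth assignment in permanent loops follows Srba [17]. Our rules with temporary assumptions resemble Statman's encoding of quantifiers in intuitionistic logic [18]. The distance functions of Section 4.3 are Jančar's distance-to-disabling functions [9]; we add a bound on how many are needed. Reading places off functions that change uniformly along transitions is an idea from the theory of regions [4].

## 3 Preliminaries

### 3.1 Transition Systems

**Definition 1. (Component)** A labelled transition system (LTS) has a set of states, an initial state, and transitions $s\xrightarrow{a}s'$ with actions from a finite alphabet Σ. A *component* is a finite LTS all of whose states are reachable.

A *derivative* of s is a state reachable from s in zero or more steps. A *deadlock* is a state without outgoing transitions. An *SCC* is a maximal set of mutually reachable states, and a component is *strongly connected* if it has one SCC. For A ⊆ Σ, we write $A^\omega$ for the one-state component with a loop for each action of A, and $a^\omega$ for $\{a\}^\omega$. An FSM is read as an LTS whose actions are input/output pairs.

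**Definition 2. (Bisimilarity)** A relation on states is a *bisimulation* if, for each related pair, every transition of either state is matched by a transition of the other with the same action and a related target. We write s ∼ t if some bisimulation relates s and t. Two LTSs are compared through their initial states.

We also use the standard game. In each round Attacker takes a transition on either side, and Defender answers with the same action on the other side. Attacker wins if Defender cannot answer. Defender can avoid losing exactly when the states are bisimilar.

### 3.2 Composing Transition Systems

**Definition 3. (Interleaving)** The LTS X ∥ Y has states s ∥ t. Each transition $s\xrightarrow{a}s'$ gives $s\parallel t\xrightarrow{a}s'\parallel t$, and symmetrically for t. The alphabets may overlap.

Up to ∼, interleaving is associative and commutative, and ∼ is a congruence for it.

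Let V be the disjoint union of the state sets of some components. A *configuration* is a finite multiset over V, whose members we call *tokens*. A move takes one token along a transition. A state of an interleaving is bisimilar to the configuration of its local states, and ∥ corresponds to the sum of configurations.

We say that X *absorbs* a if $X\parallel a^\omega\sim X$.

**Lemma 1.** *X absorbs a if and only if every derivative of X has an a-transition to a state bisimilar to itself. In that case every derivative of X, and every X ∥ Y, absorbs a.*

*Proof.* If X absorbs a, then each derivative s is bisimilar to some $t\parallel a^\omega$. Matching the loop of that state gives the required transition of s. Conversely, if these transitions exist, the pairs $(s\parallel a^\omega,t)$ with s ∼ t derivatives of X form a bisimulation. The last sentence follows from this characterisation and from congruence. ■

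### 3.3 Model Learning

The system under learning (SUL) is an LTS with at most b transitions from each state. It need not be minimal or even finite. The learner knows Σ and holds an opaque handle to the initial state s₀. Storing or passing a handle has unit cost.

**Definition 4. (Teacher)** The teacher answers three kinds of query.

- A *successor query* for s returns the action and a target handle for each transition of s.
- A *comparison query* for handles s, t, s′, t′ returns whether s ∥ t ∼ s′ ∥ t′.
- An *equivalence query* takes an interleaving H, given by its components. The answer is yes if H ∼ s₀. Otherwise the teacher gives a *counter-example*: it plays Attacker against the learner and wins.

We write ℓ for a bound on the number of rounds in these plays. The learner does not need to know b or ℓ.

## 4 Compositional Equivalence Checking

The *interleaving bisimilarity problem* takes two lists of components and asks whether their interleavings are bisimilar.

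### 4.1 Hardness

We reduce from the truth of a quantified Boolean formula Q₁z₁ … Q_v z_v. C₁ ∧ … ∧ C_γ, where the C_j are clauses. This problem is PSPACE-complete [19]. We may assume that Q₁ = ∃ and γ ≥ 1.

We first restate the formula as a set of rules over *goals*. Every goal has a rank, and the goals of rank 0 are the literals.

**Definition 5. (Rules)** A rule (e, G, R) has a head e, a set G of literals, and a set R of goals of lower rank than e. Let K be a set of literals. For a literal e, we write K ⊢ e if e ∈ K. For any other goal e, we write K ⊢ e if some rule (e, G, R) satisfies K ∪ G ⊢ e′ for all e′ ∈ R.

The formula gives the following goals and rules.

- For each clause C_j there is a goal c_j of rank j. Each literal l of C_j gives a rule (c_j, ∅, {l, c_{j−1}}), where c₀ is omitted.
- For each variable z_i there are goals e_{i,0} and e_{i,1} of rank γ + v + 1 − i. They are the same goal if Q_i = ∃, and distinct goals if Q_i = ∀. Put Γ_i = {e_{i,0}, e_{i,1}} and Γ_{v+1} = {c_γ}. The rules are (e_{i,0}, {¬z_i}, Γ_{i+1}) and (e_{i,1}, {z_i}, Γ_{i+1}).

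Let e₁ be the only member of Γ₁.

**Lemma 2.** *The formula is true if and only if ∅ ⊢ e₁.*

*Proof.* We have K ⊢ c_j exactly when K meets each of C₁, …, C_j. Now let K be an assignment to z₁, …, z_{i−1}. By downward induction on i, K derives all goals of Γ_i exactly when the remaining quantified formula is true under K. Indeed, for ∃ one of the two rules must succeed, and for ∀ both must. ■

We use the goals as actions, together with one private action g_ρ for each rule ρ.

**Definition 6. (Rule Component)** For ρ = (e, G, R), the component M_ρ has states D, D′, Z, Z′, with D initial, and transitions

$$D\xrightarrow{e}D',\qquad D'\xrightarrow{e}D,\qquad D\xrightarrow{g_\rho}Z,\qquad D'\xrightarrow{g_\rho}Z'.$$

The state Z′ has loops for {e} ∪ G. The state Z has loops for {e} ∪ G ∪ R.

The step from D to D′ is unobservable when the rest of the system absorbs the extra loops of Z. The component then makes the system absorb e. In this way one component depends on the others without communicating with them.

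Let S be the interleaving of all M_ρ. Let S_r be the interleaving of those whose head has rank at most r; an empty interleaving is a deadlock.

**Lemma 3.** *If K ⊢ e and e has rank r, then $S_r\parallel K^\omega$ absorbs e.*

*Proof.* We use induction on r. If r = 0, then e ∈ K and the claim is immediate.

Otherwise let ρ = (e, G, R) witness K ⊢ e. By induction and Lemma 1, $S_{r-1}\parallel K^\omega\parallel G^\omega$ absorbs every action of R, and so do its derivatives. Hence Z ∥ Y ∼ Z′ ∥ Y for every derivative Y of $S_{r-1}\parallel K^\omega$.

Add to ∼ all pairs (u ∥ Y, u′ ∥ Y) with u, u′ ∈ {D, D′} and Y such a derivative. The result is a bisimulation. Moves of Y are copied, the e-moves of M_ρ stay within {D, D′}, and the g_ρ-moves lead to bisimilar states.

Thus, in every derivative of $M_\rho\parallel S_{r-1}\parallel K^\omega$, the e-transition of M_ρ leads to a bisimilar state. By Lemma 1 this system absorbs e, and so does $S_r\parallel K^\omega$. ■

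**Lemma 4.** *If ∅ ⊬ e₁, then Attacker wins on $(S\parallel e_1^\omega,\ S)$, moving only on the left and using no action twice.*

*Proof.* Attacker keeps a goal e and a set of *used* rules. Let K be the union of the sets G of the used rules. The invariant is:

1. K ⊬ e, and the head of every used rule has higher rank than e.
2. Used components are in Z on the left and in Z′ on the right. All other rule components are in D on both sides.
3. The left side has an e-loop.

It holds initially, with e = e₁ and no used rules.

Attacker plays the e-loop. No used component on the right offers e, because e is not its head and e ∉ K. So Defender either loses or moves from D to D′ in some M_ρ with ρ = (e, G, R). Attacker then plays g_ρ on the left, reaching Z. Defender's only answer reaches Z′.

Since K ⊬ e, some e′ ∈ R has K ∪ G ⊬ e′. The state Z has an e′-loop, so the invariant holds with goal e′ and with ρ marked as used. The rank decreases at each stage, so no action is repeated. A literal is the head of no rule, so Defender eventually loses. ■

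### 4.2 Fixing the Alphabet

We replace every action by the single action *go*, and let each transition leave a permanent record of its original action. Choose distinct codes $u_a\in\{0,1\}^L$ for the actions a ∈ Σ, with L ≥ 1 logarithmic in |Σ|.

**Definition 7. (Encoding)** Let X be an LTS that uses the actions Σ_X. The states of enc(X) are pairs (s, θ) with θ : Σ_X → {−1, 0, …, L}. Initially θ is −1 everywhere. From (s, θ) there are:

- for each $s\xrightarrow{a}s'$, a *go*-transition to s′ that replaces θ(a) by max(θ(a), 0);
- for each a with 0 ≤ θ(a) < L, a transition that increments θ(a), labelled by letter number θ(a) + 1 of u_a;
- loops labelled 0 and 1;
- a loop labelled #, if θ(a) = L for some a.

**Lemma 5.** *(i) enc(X₁) ∥ … ∥ enc(X_k) ∼ enc(X₁ ∥ … ∥ X_k) for k ≥ 1.*

*(ii) Let X and Y use the same actions. If X ∼ Y, then enc(X) ∼ enc(Y). If enc(X) ∼ enc(Y), then Defender has a strategy on (X, Y) that survives as long as Attacker repeats no action.*

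*Proof.* (i) Relate (s₁, θ₁) ∥ … ∥ (s_k, θ_k) to (s₁ ∥ … ∥ s_k, θ), where θ is the pointwise maximum of the θ_i. The *go*-transitions and the loops match directly. An increment on the left either raises the maximum and is matched by that increment, or leaves it unchanged and is matched by a loop. An increment on the right is matched in a component that attains the maximum.

(ii) For the first claim, relate (s, θ) to (t, θ) whenever s ∼ t.

For the second, Defender maintains (s, θ) ∼ (t, θ), where θ is 0 on the actions played so far and −1 elsewhere. Suppose that Attacker plays $s\xrightarrow{a}s'$ with θ(a) = −1; the other side is symmetric. Some transition $t\xrightarrow{a'}t'$ satisfies

$$(s',\theta[a\mapsto0])\sim(t',\theta[a'\mapsto0]).$$

The left state has the trace u_a#. For the right state to have it, some counter must rise from 0 to L while reading u_a. The codes are distinct, so this is the counter of a. Hence a′ = a, and Defender answers with t′. ■

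**Theorem 1.** *The interleaving bisimilarity problem is PSPACE-complete. It remains so under each one of the following restrictions:*

*(a) the components are deterministic, have at most four states, and change SCC at most once on any path;*

*(b) the components are deterministic, have at most four states, and have no cycles other than self-loops;*

*(c) the components are complete deterministic FSMs with at most four states and two outputs;*

*(d) the alphabet has four actions.*

*Proof.* The problem is a special case of bisimilarity of BPP, which is in PSPACE [9].

By Lemmas 2–4, the formula is true if and only if $S\parallel e_1^\omega\sim S$. This proves (a). For (b), replace the transition from D′ to D by an e-loop on D′. The proofs of Lemmas 3 and 4 apply unchanged.

For (c), read each action as an input and give every existing transition output 1. Complete each machine with loops that have output 0. Add to both sides a one-state machine that answers 0 to every input. Each side is now the original system, relabelled, with a loop a/0 for every input a at every state. This does not affect whether the sides are bisimilar.

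For (d), encode each component. It uses at most five actions, so its encoding has at most 4(L + 2)⁵ states. If the formula is true, the encoded sides are bisimilar by Lemmas 3 and 5. If it is false, they are not bisimilar by Lemmas 4 and 5. ■

In particular, it is PSPACE-hard to decide whether a one-state component of an interleaving is redundant.

### 4.3 An Algorithm

Let V be the disjoint union of the components on both sides, with n states and m transitions in total. For W ⊆ V, let d_W(v) be the length of a shortest path from v to W, or ∞ if there is none. Extend d_W to configurations by summing over the tokens.

A move lowers d_W by at most one, and an infinite value stays infinite. On each SCC, d_W is either finite everywhere or infinite everywhere.

**Definition 8. (Type)** Let F be a finite set of such functions. Let Dom(F) be the set of states on which they are all finite. The *F-type* of a transition $u\xrightarrow{a}v$ with u ∈ Dom(F) is

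$$\big(a,\ (f(v)-f(u))_{f\in F}\big),$$

where entries may be ∞. For a type T that occurs, W(F, T) is the set of states in Dom(F) with no outgoing transition of type T.

**Definition 9. (Phase)** An SCC is *non-terminating* if no deadlock is reachable from it. The *phase* of a configuration is the set of non-terminating SCCs that contain a token. For a component M, let h(M) be its number of non-terminating SCCs, plus one if it has a deadlock. For an interleaving X, let h(X) be the product of these numbers.

A strongly connected component has h = 1, and so does an acyclic one. For sides X and Y, we can list a set Φ of at most h(X) + h(Y) phases that includes all reachable ones. For a family 𝓕 of functions and a phase φ, let 𝓕_φ consist of the members that are finite on every SCC of φ.

```
Algorithm 1: Separating functions
   Input: V, Φ
1  𝓕 ← ∅
2  while some φ ∈ Φ and some 𝓕_φ-type T have d_{W(𝓕_φ,T)} ∉ 𝓕 do
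3      add d_{W(𝓕_φ,T)} to 𝓕
4  return 𝓕
```

By induction, every function in 𝓕 is zero on deadlocks. So, for a configuration x of phase φ, the set 𝓕_φ consists exactly of the functions that are finite at x.

**Lemma 6.** *Algorithm 1 adds at most 2m(n + 1)|Φ| functions.*

*Proof.* Fix φ. As 𝓕_φ grows, its domain shrinks, so the domain takes at most n + 1 values. While the domain is fixed, the types form successively finer partitions of a fixed set of at most m transitions. These partitions have at most 2m distinct blocks in total. The domain and the block determine the function that is added. ■

**Lemma 7.** *Let x and y have at most k tokens each, and let all their derivatives have phases in Φ. Then x ∼ y if and only if f(x) = f(y) for all f in the returned family 𝓕. If they differ, Attacker wins within |𝓕|(kn + 1) rounds.*

*Proof.* Suppose that all functions agree. Let φ be the phase of x and put F = 𝓕_φ. All tokens of x and y lie in Dom(F). Consider a move x → x′ of F-type T. The function d_{W(F,T)} belongs to 𝓕 and is positive at x, so it is positive at y. Hence y has a move y → y′ of type T.

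The functions in F change equally along the two moves. The other functions are infinite at x and y, and stay so. Thus all functions agree at x′ and y′. By symmetry, agreement is a bisimulation.

Conversely, let f = d_{W(F,T)} be the earliest added function that differs, say with f(x) < f(y). All members of F were added before f. Attacker moves the tokens of x into W(F, T) in f(x) ≤ kn steps. If Defender survives, the play reaches x′ and y′ with f(x′) = 0 < f(y′).

If no earlier function differs at x′ and y′, then the tokens of y′ lie in Dom(F). So y′ has a move of type T, and x′ has none. Attacker plays this move. Any answer has a different F-type and makes a function in F differ.

In either case, within kn + 1 rounds Defender has lost or an earlier function differs. This can happen at most |𝓕| times. ■

**Theorem 2.** *Bisimilarity of interleavings X and Y is decidable in time polynomial in the input size and in h(X) + h(Y). If they are not bisimilar, Attacker can win with time and number of rounds bounded in the same way. In particular, the problem is in P when each component is strongly connected or acyclic.*

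*Proof.* Each iteration of Algorithm 1 sorts transitions by type and computes shortest paths, for each phase. Lemma 6 bounds the number of iterations. Lemma 7 gives the test and the strategy. ■

Under the Exponential Time Hypothesis, 3-SAT has no $2^{o(v+\gamma)}$ algorithm [8]. For such formulas our reduction uses O(v + γ) components, each with h ≤ 3. Under that hypothesis, the dependence on h = h(X) + h(Y) therefore cannot be reduced to $h^{o(1)}$.

## 5 Compositional Active Learning

From now on, the SUL is bisimilar to M₁ ∥ … ∥ M_k, where the M_i are strongly connected. They have n states and m transitions in total. We first derive a normal form from these components, and then recover it through queries alone.

### 5.1 A Normal Form

Let V be the disjoint union of the M_i. A configuration is *full* if it has a token in every M_i. Full configurations are closed under moves and sums, and they all have the same phase φ.

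Run Algorithm 1 with Φ = {φ} and put F = 𝓕_φ. Then Dom(F) = V. Below, types are F-types, and d_T abbreviates d_{W(F,T)}. A configuration x has a move of type T exactly when d_T(x) > 0. Moreover, d_T ∈ F unless some component offers T in every state.

A type is *proper* if its vector is nonzero. There is no infinite path in V that repeats one proper type, because the values of F would be unbounded along it. Hence d_T ∈ F for proper T. All moves of a type U therefore change d_T by the same amount, which we call δ_T(U). It is at least −1.

**Lemma 8.** *For proper types T and U, we have δ_U(T) = −1 if and only if d_U = d_T.*

*Proof.* If δ_T(T) ≥ 0, then T is enabled again after every T-transition, which is impossible. So δ_T(T) = −1. This proves one direction, and shows that T can be repeated exactly d_T(v) times from a state v.

Now let δ_U(T) = −1. Repeating T from v shows that d_U(v) ≥ d_T(v) for every v. Choose v with d_T(v) > 0 and repeat U until d_U is zero. Then d_T is zero as well, so δ_T(U) = −1. The first argument, with T and U exchanged, gives d_T ≥ d_U. ■

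Call the distinct functions d_T, for proper T, the *places*. The *marking* μ(x) has p(x) tokens on place p, so μ is additive. By Lemma 8, a proper type T is enabled exactly when its place d_T is marked. It removes one token from that place and adds a fixed multiset β_T of other places. Moves of the remaining types leave μ unchanged.

Consequently, any sequence of proper types that these rules allow from μ(x) can be performed from x.

**Lemma 9.** *Each β_T is a single token. The graph on the places with an edge from d_T to β_T for each proper T is a disjoint union of strongly connected graphs, each with at least two places.*

*Proof.* Let w(p) ≥ 1 be the largest number of tokens that the rules can produce from one token on p. It is finite, since any such run can be performed from a state v with p(v) > 0, and V is finite. Tokens evolve independently, so

$$w(d_T)\ \ge\ \sum_q\beta_T(q)\,w(q).$$

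Thus the total w-weight of the marking never increases along a transition of V. Every transition of V lies on a cycle, so the weight is constant. Hence β_T is nonempty.

The number of tokens therefore never decreases. By the same cycle argument it is constant, so β_T is one token.

Finally, take a cycle of V through a transition of type T. Its proper types form a multiset of edges that enters each place as often as it leaves it. So the edge of T lies on a cycle. Every place has an edge to a different place, which gives the last claim. ■

Let A be the set of actions a such that some component offers the type (a, 0) in every state. For a ∉ A, let d_a be the distance to the states that do not offer (a, 0). Either d_a ∈ F, or this type never occurs and d_a = 0.

**Lemma 10.** *For each a ∉ A there are numbers π_a(p) ≥ 0 such that $d_a(x)=\sum_p\pi_a(p)\,p(x)$ for every configuration x.*

*Proof.* Weight each edge of the place graph by the change that its type causes in d_a. Every path from p can be performed from a state v with p(v) > 0, so its weight is at least −d_a(v). Let −π_a(p) be the least weight of a path from p, allowing the empty path.

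The tokens of μ(x) follow paths independently, and the other moves leave d_a unchanged. So the least value of d_a on a derivative of x is $d_a(x)-\sum_p\pi_a(p)\,p(x)$. This least value is zero, because d_a(x) is a finite distance. ■

**Definition 10. (Normal Form)** Let N be the place graph, with each edge labelled by the action of its type. Add an a-loop at p whenever a ∉ A and π_a(p) > 0. Let μ₀ be the marking of the initial configuration. The *normal form* is $\mu_0\parallel A^\omega$, where each token of μ₀ is a copy of its SCC in N, started at its place.

**Theorem 3.** *For strongly connected M₁, …, M_k, the following hold.*

*(i) For full x, the map μ sends the moves of x onto the moves of $\mu(x)\parallel A^\omega$. In particular, $x\sim\mu(x)\parallel A^\omega$.*

*(ii) For full x and y, we have x ∼ y if and only if μ(x) = μ(y).*

*(iii) For each v ∈ V, we have $v\parallel A^\omega\sim\mu(v)\parallel A^\omega$.*

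*(iv) N has at most m transitions other than loops. The marking μ₀ has at most n tokens and marks every SCC of N. Its copies have at most 2n states in total.*

*Proof.* Proper moves correspond to the transitions of N other than loops. For a ∉ A, Lemma 10 shows that x has a move of type (a, 0) exactly when a marked place has an a-loop. For a ∈ A, a full configuration always has such a move. This gives (i). It also gives (iii), where $A^\omega$ supplies the moves for a ∈ A.

In (ii), equal markings imply bisimilarity by (i). The converse follows from Lemma 7, since places are members of F.

For (iv), there are at most m types. Each place is marked by some reachable local state, and tokens never leave their SCCs. So μ₀ marks every SCC.

Suppose that the initial state of M_i puts j_C tokens in the SCC C. These can be distributed over C in at least 1 + j_C(|C| − 1) ways. Every combination of such distributions is the marking of a state of M_i. Hence $\sum_C j_C(|C|-1)$ is less than the number of states of M_i. Summing over i and using |C| ≥ 2 gives both remaining bounds. ■

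### 5.2 Learning the Transitions

Every reachable state s of the SUL is bisimilar to a reachable full configuration. By Theorem 3(ii), it has a well-defined marking μ(s). The *effect* of a transition s → s′ is μ(s′) − μ(s).

**Lemma 11.** *Transitions s → s′ and t → t′ have the same effect if and only if s′ ∥ t ∼ s ∥ t′. The first has effect zero if and only if s′ ∥ s ∼ s ∥ s.*

*Proof.* Sums of full configurations are full and μ is additive. Apply Theorem 3(ii). ■

An action together with a nonzero effect identifies one transition of N. The learner keeps a list 𝒯 of the transitions identified so far. Each T ∈ 𝒯 is stored as a witness s_T → s′_T in the SUL.

**Definition 11. (Classify and Count)** *Classify(s)* asks for the transitions of s. Using Lemma 11, it tests each one for effect zero and compares it with the witnesses that have the same action. A transition with nonzero effect and no match becomes a new witness.

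*Count(T, s)* follows T from s for as long as possible, calling *Classify* at each state, and returns the number of steps.

Since T moves a token to a different place, *Count(T, s)* is the number of tokens that μ(s) has on the source of T.

```
Algorithm 2: Learning with shared actions
1  𝒯 ← ∅;  Classify(s₀)
2  while some T ∈ 𝒯 has s′_T unclassified do Classify(s′_T)
3  for all T, U ∈ 𝒯 do Δ(T,U) ← Count(U, s′_T) − Count(U, s_T)
4  build N without loops from Δ, and μ₀ from the values Count(T, s₀)
5  B ← Σ
6  while Equivalence-Query(μ₀ ∥ B^ω) ≠ yes do
7      (s, a) ← Defend()
8      FindLoops(s, a)
9      B ← B \ {a}
10 return N, μ₀, B
```

**Lemma 12.** *Lines 1–4 recover μ₀ and all transitions of N other than loops, up to renaming the places.*

*Proof.* Classifying s discovers all such transitions from the places marked in μ(s). Lines 1–2 therefore discover those from the initially marked places, and those from the target of every discovered transition. By Theorem 3(iv), this covers N.

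We have Δ(T, U) = −1 exactly when T and U have the same source. We have Δ(T, U) = 1 exactly when the target of T is the source of U. Every place is a source, so these values determine the graph. The counts at s₀ give μ₀. ■

### 5.3 Processing Counter-examples

A loop in one component can hide whether another component has the same loop. The learner therefore assumes that every action of B loops everywhere, until a counter-example shows otherwise.

The invariant of line 6 is that A ⊆ B, that the loops for actions outside B are exactly those of the true N, and that no other loops have been added.

The procedure *Defend* answers Attacker so that, when the SUL is in state s, the hypothesis has marking μ(s). It classifies each state visited, and stops when no such answer exists.

**Lemma 13.** *Defend returns a state s and an action a ∈ B \ A such that s has no a-transition of effect zero. From these, the a-loops of N can be determined by classifying O(n²) states.*

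*Proof.* By Theorem 3(i), Lemma 12 and the invariant, every move of the SUL can be copied in the hypothesis. Every move of the hypothesis can also be copied, except possibly a loop for some a ∈ B. Attacker wins, so the play must reach such an exception. There s has no a-transition of effect zero, and Theorem 3(i) gives a ∉ A.

No place marked in μ(s) has an a-loop. For each place q, *FindLoops* starts from s and moves one token of the SCC of q along a simple path to q. It executes this path in the SUL by means of *Classify*. The other tokens remain on places without a-loops. So the state reached has an a-transition of effect zero exactly when q has an a-loop. There are at most 2n places, which gives the bound. ■

### 5.4 Termination Analysis

**Theorem 4.** *Let the SUL be bisimilar to an interleaving of strongly connected components with n states and m transitions in total. With the teacher of Definition 4, Algorithm 2 returns the normal form, which is bisimilar to the SUL. It uses:*

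- *at most |Σ| + 1 equivalence queries;*
- *O(m²n + |Σ|(ℓ + n²)) successor queries;*
- *at most b(m + 1) comparison queries for each successor query.*

*Its running time is polynomial in n, m, |Σ|, b and ℓ.*

*Proof.* By Lemma 13, each counter-example removes one action from B and preserves the invariant. So there are at most |Σ| counter-examples.

When the teacher answers yes, the SUL absorbs every a ∈ B. If a ∉ A, then d_a is finite, so some reachable state has no a-transition of effect zero. By Lemma 1 and Theorem 3(ii), the SUL does not absorb such an a. Hence B = A, and the output is the normal form. It is bisimilar to the SUL by Theorem 3(i).

Lines 1–2 classify at most m + 1 states. Lines 3–4 make O(m²) calls to *Count*, each of which classifies at most n + 1 states. Each counter-example costs O(ℓ + n²) classifications. One classification takes one successor query and at most b(m + 1) comparisons. All other work is polynomial. ■

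**Corollary 1.** *The learned decomposition refines every decomposition of the SUL into strongly connected components M₁, …, M_k, in the following sense. Its tokens can be split into k groups, possibly empty, such that group i is bisimilar to M_i once $A^\omega$ is interleaved with both.*

*Proof.* The run of the learner depends only on the teacher's answers, so Theorem 4 applies to every such decomposition. For a given one, take as groups the markings of the initial states of the M_i, and apply Theorem 3(iii). ■

**Corollary 2.** *If the SUL is an interleaving of strongly connected components known to the teacher, then the teacher can answer every query of Algorithm 2 in polynomial time, with b ≤ m and with ℓ polynomially bounded.*

*Proof.* Successors are read off the components. Every other query compares two interleavings of strongly connected components of polynomial size. Theorem 2 supplies the answers and the strategies. ■

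## 6 Conclusions

When interleaving components share actions, the cost of an equivalence query depends on whether their steps can be undone. Bisimilarity is decidable in polynomial time for strongly connected components, and it is PSPACE-complete once each component may take one irreversible step. In the strongly connected case, the finest decomposition, up to loops present everywhere, can also be learned in polynomial time from successor, comparison and equivalence queries.

The learning result has two limitations. First, comparison queries concern two copies of the SUL, and in a black-box setting they would have to be approximated by testing. We do not know whether comparisons of single states, or the modal formulas of [2], suffice. Second, Theorem 1 is a lower bound on the teacher's computation. It leaves open whether polynomially many queries suffice to learn components that are not strongly connected.
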